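# Folding control strategies for specifications of bounded memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite alternating transition systems serve as abstractions of control systems with disturbances. For specifications recognized by deterministic Büchi automata, Zhang, Zhu and Yang fold any enforcing strategy into a finite enforcing plan: each branch of the strategy is cut and sent back to an earlier point of the same branch. This paper asks which other specifications can be treated in this way. We prove that folding is always possible if, for some fixed $k$, a Mealy controller with $k$ states suffices on every finite system on which the specification can be enforced. If the specification is also Borel, the cuts can be chosen without knowing the strategy or the transitions, while storing at most $k$ checkpoints per state. Folding can fail once the number of controller states is allowed to grow with the system, however slowly. The proof uses Friedman's gap embedding theorem and is not constructive.

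## 1. Introduction

In the formal design of control systems, a plant is often replaced by a finite abstraction, and a controller is then constructed for the abstraction. For plants with disturbance inputs, Pola and Tabuada [17] use alternating transition systems for this purpose. A control strategy of such a system may depend on the whole history, whereas an implementation has to be finite.

Zhang, Zhu and Yang [19] meet this difficulty when proving the completeness of their control strategy algorithm. They consider *total* formulas, namely those recognized by deterministic Büchi automata. Given an enforcing strategy, they follow each of its branches until an accepting state of the product automaton repeats, and then return to the earlier occurrence. We call an operation of this kind *folding*. It does more than show that some finite controller exists, since the resulting plan is an initial part of the given strategy. Moreover, their rule for cutting a branch does not depend on the strategy.

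Related constructions are known in several settings. Hossley and Rackoff [11] fold accepting runs of tree automata, and Chatterjee, Randour and Raskin [5] use self-covering trees for energy parity games. Bouyer, Le Roux and Thomasset [2] obtain finite strategies for $\Delta^0_2$ objectives whose residuals are well partially ordered. First-cycle games [1, 7] stop at the first repeated state, which is in general too early to preserve a given strategy. The most general tool comes from Ohlmann [15] and Casares and Ohlmann [4]. If an objective has bounded $\varepsilon$-memory on all arenas, *including infinite ones*, then its winning strategy trees can be labelled in a well-founded monotone graph of bounded width. A fold is easily read off such a labelling.

This tool is not available when the memory bound is known only for finite systems, as for mean payoff with a non-strict threshold. The closest result here is due to Ohlmann and Skrzypczak [16]. They consider a prefix-independent objective $W$ that has a weakly neutral letter and is positional on finite arenas. They show that it contains an objective $W'$ which is positional on all arenas and is won on the same finite arenas. But a given strategy for $W$ need not enforce $W'$, so this does not yield a fold of that strategy.

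This paper shows that a memory bound on finite systems is enough. Suppose that Mealy controllers with $k$ states suffice for $W$ on all finite systems. Then every strategy enforcing $W$ has a fold enforcing $W$. No automaton, prefix independence or neutral letter is assumed. If $W$ is Borel, then a single cutting rule, depending only on $W$, the state set, the initial state and the valuation, folds all enforcing strategies (Theorem 5.4). On the other hand, for every unbounded non-decreasing function $g$, folding fails for a specification that needs at most $\max\{4,g(n)\}$ controller states on systems with $n$ states (Theorem 6.1). To our knowledge, the question has not been considered before in this generality.

Section 2 states the folding problem. Section 3 recalls Friedman's theorem and deduces that incorrect folds have finitely many obstructions. Section 4 builds cutting rules from these obstructions, and Section 5 proves their correctness and completeness. Section 6 treats unbounded memory, and Section 7 concludes. One proof is deferred to the appendix.

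## 2. Alternating transition system and folding problem

We write $X^+$ and $X^\omega$ for the sets of non-empty finite strings and of infinite strings over $X$. As in [19], $s[i]$ is the $i$-th letter of $s$, $s[end]$ is its last letter, and $s[i,j]=s[i]\cdots s[j]$. A string counts as a prefix of itself. Throughout, $\Sigma$ is a finite alphabet, for instance the power set of a finite set of atomic propositions.

**Definition 2.1.** A *system* $T$ consists of

- finite non-empty sets $Q$, $A$ and $B$ of states, actions and disturbances;
- a relation ${\to}\subseteq Q\times A\times B\times Q$ such that every triple $(q,a,b)$ has a successor;
- an initial state $q_0\in Q$ and a valuation $\Pi:Q\to\Sigma$.

We put $post(q,a)=\{q':q\xrightarrow{a,b}q'\text{ for some }b\in B\}$.

Thus a system is a finite, non-blocking alternating transition system with an initial state and a valuation. Every map $post$ with non-empty values comes from a system. When defining a system, we may list a non-empty set of actions at each state. The remaining actions then behave like one of those listed.

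A *control strategy* is a function $f:Q^+\to A$. The sets $Out^+(f)$ and $Out(f)$ consist of the finite and the infinite strings $\sigma$ with $\sigma[1]=q_0$ and $\sigma[i+1]\in post(\sigma[i],f(\sigma[1,i]))$ at every step. A *specification* is an arbitrary set $W\subseteq\Sigma^\omega$. For $\sigma\in Q^\omega$, we write $\sigma\models W$ if $\Pi(\sigma)\in W$. The strategy $f$ *enforces* $W$ if $\sigma\models W$ for all $\sigma\in Out(f)$.

**Definition 2.2.** A *(Mealy) controller with $k$ states* consists of $M=\{1,\dots,k\}$, an initial element $m_0\in M$, and maps $\alpha:M\times Q\to A$ and $\mu:M\times Q\to M$. When it is in $m$ and the system is in $q$, it applies $\alpha(m,q)$ and moves to $\mu(m,q)$.

A specification $W$ *has memory $k$* if, on every system on which some strategy enforces $W$, some controller with $k$ states enforces $W$.

The controller may depend on the system. Nothing is required of infinite systems or of the memory needed by the disturbance.

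**Example 2.1.** Every $\omega$-regular specification, and hence every LTL$_{-X}$ formula, has memory $k$ for some $k$. Indeed, a controller can simulate a deterministic parity automaton and play positionally on the product [8].

More generally, it is enough that $W$ have $\varepsilon$-memory at most $k$, in the sense of [4], on finite arenas. To see this, split each step into three moves: an uncoloured choice of action, a move coloured $\Pi(q)$, and an uncoloured choice of successor.

**Example 2.2.** Kopczyński [12] shows that a prefix-independent objective whose complement is closed under shuffling is positional on finite arenas. Let $w_1,\dots,w_d:\Sigma\to\mathbb R$, and consider the condition on $x\in\Sigma^\omega$
$$\max_{1\le j\le d}\ \limsup_{n\to\infty}\frac1n\sum_{i=1}^n w_j(x[i])\ \ge\ 0. \tag{2.1}$$
By his theorem, with weight zero on auxiliary moves, this specification has memory $1$. It can need infinite memory on an infinite arena. For instance, take one vertex with a cycle of length $n$ and total weight $-1$ for each $n$.

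We now define the operation studied in this paper.

**Definition 2.3.** A *fold* of $f$ consists of

- a finite prefix-closed set $S\subseteq Out^+(f)$ containing $q_0$;
- for each $s\in S$ and $q\in post(s[end],f(s))$ with $sq\notin S$, a prefix $back(sq)$ of $s$ that ends in $q$.

A fold is a reactive plan in the sense of [19]. Its plan states are the members of $S$, and it starts in $q_0$. In plan state $s$ it applies $f(s)$. On observing $q$, it moves to $sq$ if $sq\in S$, and to $back(sq)$ otherwise. It *enforces* $W$ if all the resulting trajectories satisfy $W$.

**Definition 2.4.** A *cutting rule* consists of

- a non-empty prefix-closed set $K\subseteq Q^+$ of strings beginning with $q_0$, possibly infinite;
- for each $s\in K$ and $q\in Q$ with $sq\notin K$, a prefix $back(sq)$ of $s$ that ends in $q$.

The rule *folds* $f$ if $K\cap Out^+(f)$ is finite. This set and $back$ then form a fold of $f$.

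The rule *uses $k$ checkpoints per state* if each $s\in K$ can be assigned a set $C(s)$ of its prefixes, at most $k$ of which end in any one state, such that $C(sq)\subseteq C(s)\cup\{sq\}$ when $sq\in K$, and $back(sq)\in C(s)$ when $sq\notin K$.

The construction in [19, Section 5] is a cutting rule whose checkpoints are the first visits to the accepting states of the product automaton. This suggests the following problem.

**Problem 1.** For which specifications does every enforcing strategy have an enforcing fold? When does one cutting rule provide these folds for all enforcing strategies?

A fold may generate trajectories that the strategy never generates. It is not enough to check its loops separately.

**Example 2.3.** Let $Q=\{x,y,z\}$, $q_0=x$, $\Pi(x)=\{p,r\}$, $\Pi(y)=\{p\}$ and $\Pi(z)=\{r\}$. Both $y$ and $z$ lead to $x$. At $x$ the controller may select $y$, select $z$, or leave this choice to the disturbance.

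Let $f$ leave the first choice to the disturbance and repeat that choice ever after. Its outcomes $(xy)^\omega$ and $(xz)^\omega$ satisfy $\Diamond\Box p\vee\Diamond\Box r$. Now send both $xyx$ and $xzx$ back to $x$. Each loop alone satisfies the formula, but the fold also generates $(xyxz)^\omega$, which violates it.

## 3. Friedman's theorem

Our solution uses Friedman's extension of Kruskal's tree theorem. It is usually stated with the order on labels reversed.

**Theorem 3.1** (Friedman; see [18]). *Let $t_1,t_2,\dots$ be finite rooted trees whose vertices are labelled in a fixed finite linear order. Then there are $i<j$ and an injective map $\gamma:t_i\to t_j$ such that*

1. *$\gamma$ preserves labels and nearest common ancestors;*
2. *if $y'$ is a child of $y$, then the label of every vertex strictly between $\gamma(y)$ and $\gamma(y')$ is at most the label of $y'$.*

In Sections 3–5 we fix $Q$, $q_0$, $\Pi$, $W$ and $M=\{1,\dots,k\}$. No assumption on $W$ is needed before Lemma 5.2.

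Let $\Gamma=Q\times M$. Order $\Gamma$ linearly in any way, and add a greatest element $\top$. The elements of $\Gamma\cup\{\top\}$ are called *colours*. The *state* of a colour is given by $st(q,m)=q$ and $st(\top)=q_0$.

Consider a rooted tree whose root has colour $\top$ and whose other nodes have colours in $\Gamma$. A colour $c\in\Gamma$ is *visible* at a node $u$ if, on the path from the root to $u$ inclusive, the last node of colour at least $c$ has colour exactly $c$. That node is denoted by $tg(u,c)$. The set $Vis(u)$ of visible colours is empty at the root. For a child $u'$ of $u$ with colour $c$, we have
$$Vis(u')=\{c\}\cup\{e\in Vis(u):e>c\}. \tag{3.1}$$

**Definition 3.2.** A *sketch* is a finite coloured tree as above, with a set $cut(u)\subseteq Vis(u)$ at each node $u$, such that $cut(u)\ne\emptyset$ at every leaf.

- Its *back edges* lead from $u$ to $tg(u,c)$, for $c\in cut(u)$.
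- There is a *jump* from $u$ to a proper descendant $u'$ if, on the path from $u$ to $u'$, the first node after $u$ has colour $col(u')$ and all later nodes have colours at most $col(u')$. In particular, every tree edge is a jump.

A sketch is *winning* if the state sequence of every infinite walk from the root along tree edges and back edges satisfies $W$. It is *strongly winning* if the same holds for walks along jumps and back edges.

**Definition 3.3.** A sketch $E$ *embeds* in a sketch $F$ if there is a map $h:E\to F$, not necessarily injective, that sends root to root and satisfies the following for each node $z$:

- $col(h(z))=col(z)$ and $cut(z)\subseteq cut(h(z))$;
- for each child $z'$ of $z$, there is a jump from $h(z)$ to $h(z')$.

**Lemma 3.4.** *If $E$ embeds in a strongly winning sketch, then $E$ is winning.*

*Proof.* The embedding $h$ preserves states and sends tree edges to jumps. So it suffices to show that it sends back edges to back edges.

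Let $c\in cut(z)$ and $y=tg(z,c)$. The nodes after $y$ on the path to $z$ have colours below $c$. By the definition of a jump, so do the nodes after $h(y)$ on the path to $h(z)$. Since $h(y)$ has colour $c$, we get $tg(h(z),c)=h(y)$. Finally, $c\in cut(h(z))$. ∎

**Lemma 3.5.** *For every infinite sequence $F_1,F_2,\dots$ of sketches, there are $i<j$ such that $F_i$ embeds in $F_j$.*

*Proof.* We turn each sketch into a labelled tree. Give every node $u$ one new child $(u,c)$ for each $c\in\Gamma$, called a *port* of colour $c$. Attach the former children of $u$ of colour $c$ below this port. Label $u$ by $(col(u),cut(u))$, and label the port by $(c,*)$. Order the labels linearly so that a smaller first component gives a smaller label.

Take $i<j$ and $\gamma$ from Theorem 3.1. As $\gamma$ preserves labels, it restricts to a map $F_i\to F_j$ preserving the root, the colours and the sets $cut$.

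Let $u$ be a node of $F_i$. Since $\gamma$ is injective and preserves nearest common ancestors, it sends the ports of $u$ into the subtrees of pairwise different ports of $\gamma(u)$. Say that $\gamma(u,c)$ lies in the subtree of $(\gamma(u),\pi(c))$. Then $\pi$ is a permutation of $\Gamma$. The port $(\gamma(u),\pi(c))$ either equals $\gamma(u,c)$ or lies strictly between $\gamma(u)$ and $\gamma(u,c)$. Hence $\pi(c)\le c$ for every $c$, and so $\pi$ is the identity.

Now let $u'$ be a child of $u$ in $F_i$, with colour $c$. The path from $\gamma(u)$ to $\gamma(u')$ passes through $(\gamma(u),c)$, so the next node of $F_j$ on it has colour $c$. Condition 2, applied to the two edges from $u$ to $u'$, shows that all later nodes have colours at most $c$. Thus there is a jump from $\gamma(u)$ to $\gamma(u')$. ∎

**Corollary 3.6.** *There is a finite set of sketches, called obstructions, such that for every sketch $F$:*

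1. *if no obstruction embeds in $F$, then $F$ is winning;*
2. *if $F$ is strongly winning, then no obstruction embeds in $F$.*

*Proof.* Choose non-winning sketches one after another, for as long as possible, so that none embeds in a later one. By Lemma 3.5, the process stops. The chosen sketches satisfy (1) because it has stopped, and they satisfy (2) by Lemma 3.4. ∎

## 4. Cutting rules based on Friedman's theorem

A cutting rule sees only one branch, while an obstruction may be spread over many. This section coordinates the branches by means of promises from a finite set. The passage from finitely many obstructions to a finite-state test is in the spirit of [6].

Let $Z$ be the disjoint union of the node sets of the obstructions, and let $Z_0$ be the set of their roots.

**Definition 4.1.** A *promise* is a set $P\subseteq\Gamma\cup(\Gamma\times Z)$. For a colour $c$, let $Occ(c,P)$ be the set of $z\in Z$ satisfying at least one of the following:

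(a) $col(z)=c$, $cut(z)\subseteq P$, and $(col(z'),z')\in P$ for every child $z'$ of $z$;

(b) $c\le col(z)$, and $(e,z)\in P$ for some $e\in\Gamma$.

For the nodes $u$ of a sketch, define from the leaves upward
$$p(u)=cut(u)\cup\{(col(u'),z):u'\text{ is a child of }u,\ z\in occ(u')\},\qquad occ(u)=Occ(col(u),p(u)).$$

The set $Occ(c,P)$ is monotone in $P$. Also $Occ(c,\emptyset)=\emptyset$, since every $z$ has a child or a non-empty set $cut(z)$. A promise made at $u$ will serve as an upper bound for $p(u)$. It lists the cuts that may be made at $u$ and the parts of obstructions that may appear below $u$.

**Lemma 4.2.** *Some obstruction embeds in a sketch $F$ with root $u_0$ if and only if $occ(u_0)\cap Z_0\ne\emptyset$.*

*Proof.* Say that $z$ *matches* $u$ if the subtree at $z$ has a map into $F$ that sends $z$ to $u$ and satisfies the two listed conditions of Definition 3.3. We claim that $z\in occ(u)$ if and only if some downward path from $u$, with all colours at most $col(z)$, ends in a node matched by $z$. The path may consist of $u$ alone.

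Assume the claim for the children of $u$. Then $(col(z'),z')\in p(u)$ holds exactly when there is a jump from $u$ to a node matched by $z'$. Injectivity is not required, so the children of $z$ can be mapped independently. Therefore condition (a), with $c=col(u)$ and $P=p(u)$, says that $z$ matches $u$. Condition (b) says that there is a path of the required kind with at least two nodes. The claim follows by induction.

Finally, a member of $Z_0$ has colour $\top$ and can match only $u_0$. ∎

The promises are chosen in a game. It resembles the game by which Henzinger and Piterman [10] resolve the nondeterminism of an automaton letter by letter.

**Definition 4.3.** A *position* is a triple $x=(c,V,Y)$, where $c$ is a colour, $V\subseteq\Gamma$ and $Y\subseteq Z$. A promise $P$ is *admissible* at $x$ if
$$P\cap\Gamma\subseteq V\quad\text{and}\quad Occ(c,P)\subseteq Y.$$
It *closes* a state $q$ if $(q,m)\in P$ for some $m\in M$. For $e\in\Gamma$, put
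$$next(x,P,e)=\bigl(e,\ \{e\}\cup\{e'\in V:e'>e\},\ \{z:(e,z)\in P\}\bigr).$$

The *cutting game* is played by Cutter and Runner from $x_0=(\top,\emptyset,Z\setminus Z_0)$. A round at $x$ has three steps:

1. Cutter announces an admissible promise $P$.
2. Runner names a state $q\in Q$ not closed by $P$. She loses if there is none.
3. Cutter chooses $m\in M$, and the position becomes $next(x,P,(q,m))$.

Runner wins an infinite play in which she names $q_1,q_2,\dots$ if and only if $q_0q_1q_2\cdots\models W$.

There are finitely many positions and promises, and the empty promise is always admissible. The game does not refer to the transitions of any system.

Each strategy $\tau$ of Cutter defines a cutting rule $K_\tau$ as follows.

> **Algorithm 1.** The cutting rule $K_\tau$
>
> (1) Put $s=q_0$ and $x=x_0$. The string $s$ belongs to $K_\tau$.
>
> (2) Let $P$ be the promise announced by $\tau$.
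>
> (3) Read the next state $q$.
>
> (4) If $P$ closes $q$, take the least $m$ with $(q,m)\in P$, return $back(sq)=mark[q,m]$, and stop.
>
> (5) Otherwise, treat $q$ as Runner's move and let $m$ be the reply of $\tau$.
>
> (6) Replace $s$ by $sq$ and $x$ by $next(x,P,(q,m))$. Put $mark[q,m]=s$. The new string $s$ belongs to $K_\tau$. Go to (2).

Give each $s\in K_\tau$ the colour of its position. By (3.1), the second component of that position is $Vis(s)$. So the colour used in line (4) is visible, and $mark[q,m]=tg(s,(q,m))$. In particular, this entry is defined. Taking the entries of $mark$ as checkpoints, we see that $K_\tau$ uses $k$ checkpoints per state.

## 5. Correctness and completeness of the cutting rules

We first show that Algorithm 1 never produces an incorrect fold.

**Theorem 5.1.** *Let $\tau$ be any strategy of Cutter, and let $f$ be a control strategy of a system with the fixed $Q$, $q_0$ and $\Pi$. If $K_\tau$ folds $f$, then the resulting fold enforces $W$.*

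*Proof.* The set $S=K_\tau\cap Out^+(f)$ is a finite coloured tree. For $s\in S$, let $P_s$ be the promise announced at $s$. Let $cut(s)$ consist of the colours used in line (4) for the closed states in $post(s[end],f(s))$. This set is non-empty at a leaf, because $post$ has non-empty values. So $S$ is a sketch, and its walks generate exactly the trajectories of the fold.

We show that $p(s)\subseteq P_s$ by induction from the leaves. Clearly $cut(s)\subseteq P_s$. If $s'$ is a child of $s$ with colour $e$, then monotonicity and admissibility give
$$occ(s')\subseteq Occ(e,P_{s'})\subseteq\{z:(e,z)\in P_s\}.$$
This completes the induction.

At the root we obtain $occ(q_0)\subseteq Occ(\top,P_{q_0})\subseteq Z\setminus Z_0$. By Lemma 4.2 and Corollary 3.6(1), $S$ is winning. ∎

It remains to show that Cutter can force a cut on every branch of an enforcing strategy. The memory bound is used twice for this purpose. The first use is a version of the structuration technique of Ohlmann [14, 15] and Casares and Ohlmann [4]. We prove the form that we need.

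**Lemma 5.2.** *Suppose that $W$ has memory $k$. Let $G$ be a finite directed graph with root $v_0$ in which every vertex has a successor. Let $st:G\to Q$ be such that the state sequence of every infinite path from $v_0$ satisfies $W$. Put $G_q=st^{-1}(q)$.*

*Then there are linear orders $\le_m$, for $m\in M$, on each $G_q$, an element $m_1\in M$, and a map $\nu:G\times M\to M$ with the following property. Let $v_1,v_2,\dots$ be vertices, and put $m_{i+1}=\nu(v_i,m_i)$ for $i\ge1$. Suppose that, for each $i\ge1$, some successor $v'$ of $v_{i-1}$ satisfies*
$$st(v')=st(v_i)\quad\text{and}\quad v_i\le_{m_i}v'.$$
*Then $st(v_0)st(v_1)\cdots\models W$.*

*Proof.* Define a system whose states are the non-empty subsets $D$ of the sets $G_q$. A subset of $G_q$ has valuation $\Pi(q)$, and the initial state is $\{v_0\}$. The actions at $D$ are its elements. The set $post(D,v)$ consists of all states that contain a successor of $v$.

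On this system, $W$ is enforced by first choosing $v_0$ and then always choosing a successor of the previous choice. Hence it is enforced by a controller $(M,m_0,\alpha,\mu)$, where $\alpha(m,D)\in D$.

For each $m$, enumerate $G_q$ by
$$y_i=\alpha(m,G_q\setminus\{y_1,\dots,y_{i-1}\}),$$
and let $y_1<_m y_2<_m\cdots$. Put $D(v,m)=\{v'\in G_{st(v)}:v\le_m v'\}$. Then $\alpha(m,D(v,m))=v$. Define
$$m_1=\mu(m_0,\{v_0\}),\qquad \nu(v,m)=\mu(m,D(v,m)).$$

For a sequence as in the statement, $D(v_i,m_i)$ contains a successor of $v_{i-1}$. Therefore $\{v_0\}\,D(v_1,m_1)\,D(v_2,m_2)\cdots$ is an outcome of the controller. Its valuation is that of $st(v_0)st(v_1)\cdots$. ∎

The next lemma is the central step.

**Lemma 5.3.** *If $W$ has memory $k$, then Runner has no winning strategy in the cutting game.*

*Proof.* Suppose that $\rho$ is such a strategy. We make it finite, build a strongly winning sketch from it, and use the promises $p(u)$ of that sketch against it.

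**Step 1: a finite strategy for Runner.** Let $X$ be the set of positions occurring in plays consistent with $\rho$. We make $X$ into a system with initial state $x_0$, in which $(c,V,Y)$ has valuation $\Pi(st(c))$.

An action at $x$ is a map $a$ from the promises admissible at $x$ to $Q$ such that, for all these promises $P$ and all $m\in M$, the state $a(P)$ is not closed by $P$ and
$$next(x,P,(a(P),m))\in X.$$
Let $post(x,a)$ be the set of all these positions. It is non-empty, since $\emptyset$ is admissible. After any partial play that is consistent with $\rho$ and ends at $x$, the replies of $\rho$ form an action at $x$. So every $x\in X$ has an action.

Consider the control strategy that maintains such a partial play and applies the corresponding action. On observing the next position, it extends the play using some $P$ and $m$ that produce this position. Every outcome comes from a play consistent with $\rho$, so this strategy enforces $W$. Hence a controller with $k$ states enforces $W$ as well.

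Let $G$ be the graph of reachable pairs of a position and a controller state, with the edges of the closed loop and with the initial pair $v_0$ as root. Write $pos(v)$ for the position of $v$, and $st(v)$ for the state of its colour. Then $G$ satisfies the hypotheses of Lemma 5.2. It also has the following property.

> **(R)** For every $v\in G$ and every $P$ admissible at $pos(v)$, there is a state $q$ not closed by $P$ such that, for every $m\in M$, some successor of $v$ has position $next(pos(v),P,(q,m))$.

**Step 2: a strongly winning sketch.** Take $\le_m$, $m_1$ and $\nu$ from Lemma 5.2. We grow a coloured tree $F$ in which each node $u$ carries a vertex $\lambda(u)\in G$ and an index $\iota(u)\in M$. The root carries $v_0$ and $m_1$.

At a node $u$, treat each successor $v'$ of $\lambda(u)$ as follows, where $m=\iota(u)$ and $c=(st(v'),m)$:

- if $c\in Vis(u)$ and $\lambda(tg(u,c))\le_m v'$, put $c$ into $cut(u)$;
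- otherwise, add a child $u'$ with $col(u')=c$, $\lambda(u')=v'$ and $\iota(u')=\nu(v',m)$.

This tree has a descent property.

> **(D)** Suppose that $u$ and a proper descendant $u'$ both have colour $(q,m)$, and that no node between them has a greater colour. Then $\lambda(u')<_m\lambda(u)$.

For consecutive occurrences of the colour, (D) holds because $u'$ was added as a child. The general case follows by transitivity.

If $F$ had an infinite branch, we could apply (D) to the greatest colour occurring infinitely often on it. This would give an infinite descending sequence in a finite order. Since $F$ is finitely branching, it is finite by König's lemma. Every vertex of $G$ has a successor, so every leaf has a non-empty set $cut$. Thus $F$ is a sketch.

Consider a jump or a back edge from $u$ to $u'$, and let $m=\iota(u)$. The colour of $u'$ has second component $m$, so $\iota(u')=\nu(\lambda(u'),m)$. Moreover, $\lambda(u')\le_m v'$ for some successor $v'$ of $\lambda(u)$ with the same state. For a back edge, this is the condition under which the cut was made. For a jump, take the vertex carried by the first node after $u$, and use (D) if that node is not $u'$ itself.

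Hence Lemma 5.2 applies to every walk $u_0u_1\cdots$ from the root along jumps and back edges, with $v_i=\lambda(u_i)$ and $m_i=\iota(u_{i-1})$. So $F$ is strongly winning.

**Step 3: the contradiction.** Call a node $u$ of $F$ *active* if
$$pos(\lambda(u))=(col(u),Vis(u),Y)\quad\text{for some }Y\supseteq occ(u).$$
The root is active by Step 2, Corollary 3.6(2) and Lemma 4.2.

Let $u$ be active. Then $p(u)$ is admissible at $pos(\lambda(u))$, since $p(u)\cap\Gamma=cut(u)\subseteq Vis(u)$ and $occ(u)\subseteq Y$. Apply (R) with $P=p(u)$ to obtain a state $q$, and put $c=(q,\iota(u))$. Some successor $v'$ of $\lambda(u)$ then has position $next(pos(\lambda(u)),p(u),c)$. In particular, $st(v')=q$.

As $p(u)$ does not close $q$, we have $c\notin cut(u)$. Hence $v'$ gave rise to a child $u'$ of colour $c$. By (3.1), the second component of $pos(v')$ is $Vis(u')$. Its third component is $\{z:(c,z)\in p(u)\}$, which contains $occ(u')$ by the definition of $p(u)$.

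So every active node has an active child. This is impossible in a finite tree. ∎

We can now answer Problem 1 for specifications of bounded memory.

**Theorem 5.4.** *Let $W$ be a specification with memory $k$.*

1. *On every system, every strategy enforcing $W$ has a fold enforcing $W$.*
2. *Suppose in addition that $W$ is Borel. Then, for all $Q$, $q_0$ and $\Pi$, there is one cutting rule, using $k$ checkpoints per state, with the following property. On every system with these data, it folds every strategy enforcing $W$, and the resulting fold enforces $W$.*

*Proof.* (1) Let $f$ enforce $W$. Modify the cutting game by requiring Runner to keep the string $q_0q_1\cdots q_i$ in $Out^+(f)$. She loses if she cannot move, and she wins all infinite plays. A winning strategy for her would also win the original game, because $f$ enforces $W$. By Lemma 5.3, she has none.

Her winning condition is closed, and closed games are determined [9]. So Cutter has a strategy under which the modified game has no infinite play. Extend it arbitrarily to a strategy $\tau$ in the original game. An infinite branch of $K_\tau\cap Out^+(f)$ would be an infinite play of the modified game consistent with $\tau$. By König's lemma, $K_\tau$ folds $f$. Now apply Theorem 5.1.

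(2) The cutting game now has a Borel winning condition, and Borel games are determined [13]. By Lemma 5.3, Cutter has a winning strategy $\tau$. It depends only on $W$, $k$, $Q$, $q_0$ and $\Pi$.

No infinite branch of $K_\tau$ satisfies $W$. Hence, if $f$ enforces $W$, the tree $K_\tau\cap Out^+(f)$ has no infinite branch and is finite. Theorem 5.1 applies again, and the checkpoint bound was observed after Algorithm 1. ∎

For example, any strategy that enforces (2.1) has a fold that enforces it with no loss in the threshold, and one checkpoint per state suffices. This includes strategies whose partial sums tend to $-\infty$ sublinearly in every coordinate.

Applied to a single trajectory, the theorem gives a pumping property.

**Corollary 5.5.** *Let $W$ have memory $k$, and let $\sigma\in Q^\omega$ satisfy $W$. Then there are $i<j$ with $\sigma[i]=\sigma[j]$ and $\sigma[1,i](\sigma[i+1,j])^\omega\models W$.*

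*Proof.* Take the system with initial state $\sigma[1]$ in which the controller chooses the next state freely. Apply Theorem 5.4(1) to a strategy whose only outcome is $\sigma$. ∎

Theorem 5.4 also supplies, for every LTL$_{-X}$ formula, the finite plan required in the completeness argument of [19]. We do not claim this case as new, since the existence of such a plan follows from the theorem of Büchi and Landweber [3].

## 6. Folding under unbounded memory

One might expect folding to be possible whenever finite controllers suffice. The following result shows that no growth of the memory bound can be allowed in Theorem 5.4.

**Theorem 6.1.** *Let $g$ be an unbounded non-decreasing function on the positive integers. There is a countable, and hence Borel, specification $W$ over four letters such that:*

1. *on every system with $n$ states on which $W$ can be enforced, a controller with at most $\max\{4,g(n)\}$ states enforces it;*
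2. *on a system with four states, some strategy enforces $W$ but none of its folds does.*

*Proof.* Choose positive integers $\ell_1<\ell_2<\cdots$ with $g(\ell_i)\ge(i+2)^2$. Let $W$ consist of $\mathtt a^\omega$ and all words
$$\mathtt a^h\mathtt b^i\mathtt c^r\mathtt d^\omega\qquad(h,i,r\ge1)$$
such that either $r<\ell_i$, or $r=\ell_i$ and $h\le i$. Part (1) is proved in Appendix A.

For (2), take the four letters as states, each valued by itself, with initial state $\mathtt a$. At $\mathtt a$ the disturbance chooses between $\mathtt a$ and $\mathtt b$. At $\mathtt b$ the controller chooses between $\mathtt b$ and $\mathtt c$, and at $\mathtt c$ it chooses between $\mathtt c$ and $\mathtt d$. The state $\mathtt d$ is absorbing. Let $f$ be a strategy whose outcomes are $\mathtt a^\omega$ and $\mathtt a^h\mathtt b^h\mathtt c^{\ell_h}\mathtt d^\omega$ for $h\ge1$. It enforces $W$.

Consider any fold of $f$, and let $\mathtt a^j$ be the longest power of $\mathtt a$ among its plan states. Then $back(\mathtt a^{j+1})=\mathtt a^i$ for some $i\le j$. Let the disturbance produce $\mathtt a^{j+1}\mathtt b$. From plan state $\mathtt a^i$, the plan follows the prefixes of $\mathtt a^i\mathtt b^i\mathtt c^{\ell_i}\mathtt d^\omega$ until it meets a cut. That cut returns to the current block of equal letters, after which the same letter is generated forever. The trajectory is therefore one of
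$$\mathtt a^{j+1}\mathtt b^\omega,\qquad \mathtt a^{j+1}\mathtt b^i\mathtt c^\omega,\qquad \mathtt a^{j+1}\mathtt b^i\mathtt c^{\ell_i}\mathtt d^\omega.$$
Since $j+1>i$, none of these belongs to $W$. ∎

## 7. Conclusion and future work

The folding construction of [19] is guided by a deterministic Büchi automaton. We have shown that a uniform bound on the size of Mealy controllers for finite systems already guarantees that every enforcing strategy can be folded. For Borel specifications, the cuts can also be made independently of the strategy. Theorem 6.1 shows that a growing bound gives no such guarantee, although particular specifications of unbounded memory, such as those in [5], do admit folding.

Two questions remain. First, Corollary 3.6 gives no method for finding the obstructions, and it would be useful to compute them for classes such as (2.1). Second, Lemma 5.2 uses the fact that a Mealy controller updates its state before it sees the next system state. We do not know whether Theorem 5.4 holds under the formally weaker assumption that reactive plans with at most $k$ plan states per system state suffice.

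## Appendix A

We prove Theorem 6.1(1). Fix a system with $n$ states and a strategy $f$ enforcing $W$. Let $j$ be the least index with $\ell_j>n$. If $j\ge2$, then $(j+1)^2\le g(\ell_{j-1})\le g(n)$. If $j=1$, then $(j+1)^2=4$. So it suffices to construct a controller with $(j+1)^2$ states.

Let $R_0$ be the set of states from which $\{\mathtt d^\omega\}$ can be enforced, and put
$$R_{r+1}=R_r\cup\{q:\Pi(q)=\mathtt c\text{ and }post(q,a)\subseteq R_r\text{ for some }a\}.$$
Let $rank(q)$ be the least $r$ with $q\in R_r$, or $\infty$ if there is none. Finite ranks are at most $n$.

Choose a memoryless strategy $\beta$ that keeps $R_0$ invariant and decreases every positive finite rank. From a state $q$ of finite rank, $\beta$ produces only words $\mathtt c^r\mathtt d^\omega$ with $r\le rank(q)$. Conversely, if some strategy from $q$ produces only words $\mathtt c^{r'}\mathtt d^\omega$ with $0\le r'\le r$, then $q\in R_r$, by induction on $r$.

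For $1\le h,i\le j$, define
$$L(h,i)=\begin{cases}n&\text{if }i=j,\\ \ell_i&\text{if }i<j\text{ and }h\le i,\\ \ell_i-1&\text{if }i<j\text{ and }h>i.\end{cases}$$
Call a triple $(q,h,i)$ *safe* if $\Pi(q)=\mathtt c$, $1\le h,i\le j$ and $rank(q)\le L(h,i)$.

**Lemma A.1.** *Suppose that a history with valuation $\mathtt a^h\mathtt b^i$, where $h,i\ge1$, is followed by a state $q$ with valuation $\mathtt c$. Then $W$ can be enforced from this point if and only if $(q,\min\{h,j\},\min\{i,j\})$ is safe. In that case $\beta$ enforces it.*

*Proof.* The permitted continuations are the words $\mathtt c^r\mathtt d^\omega$ with $1\le r\le\ell_i$ if $h\le i$, and with $1\le r\le\ell_i-1$ otherwise. By the properties of $rank$, they can be enforced exactly when $rank(q)$ obeys the same upper bound, and then $\beta$ enforces them.

If $i<j$, this bound is $L(\min\{h,j\},i)$. If $i\ge j$, the bound is at least $n$, so it holds exactly when $rank(q)\le n$. ∎

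Now take the product of the system with two counters $h,i\in\{0,\dots,j\}$. They count the letters $\mathtt a$ and $\mathtt b$ read before the current state, and they stop at $j$. Call a triple $(q,h,i)$ *bad* in each of the following cases:

- $\Pi(q)=\mathtt a$ and $i>0$;
- $\Pi(q)=\mathtt b$ and $h=0$;
- $\Pi(q)=\mathtt c$ and the triple is not safe;
- $\Pi(q)=\mathtt d$.

Make the safe triples and the bad triples absorbing. Consider the Büchi condition whose accepting states are the safe triples and the triples with valuation $\mathtt a$ that are not bad.

By Lemma A.1, every outcome of $f$ either has valuation $\mathtt a^\omega$ or reaches a safe triple before any bad one. So $f$ wins this Büchi game. Hence a strategy that is positional on the product wins it too [8].

The required controller stores the two counters. It follows this positional strategy at states valued $\mathtt a$ or $\mathtt b$, and it follows $\beta$ at the other states. Each of its outcomes either has valuation $\mathtt a^\omega$, or reaches a safe triple after a history with valuation $\mathtt a^h\mathtt b^i$, where $h,i\ge1$. By Lemma A.1, it enforces $W$. ∎

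## References

[1] B. Aminof and S. Rubin, *First-cycle games*, Inform. and Comput., 254 (2017), pp. 195–216.

[2] P. Bouyer, S. Le Roux and N. Thomasset, *Finite-memory strategies in two-player infinite games*, in Proc. CSL, 2022; arXiv:2107.09945.

[3] J. R. Büchi and L. H. Landweber, *Solving sequential conditions by finite-state strategies*, Trans. Amer. Math. Soc., 138 (1969), pp. 295–311.

[4] A. Casares and P. Ohlmann, *Characterising memory in infinite games*, Log. Methods Comput. Sci., 21(1) (2025), pp. 28:1–28:52.

[5] K. Chatterjee, M. Randour and J.-F. Raskin, *Strategy synthesis for multi-dimensional quantitative objectives*, Acta Inform., 51 (2014), pp. 129–163.

[6] A. Ehrenfeucht, D. Haussler and G. Rozenberg, *On regularity of context-free languages*, Theoret. Comput. Sci., 27 (1983), pp. 311–332.

[7] A. Ehrenfeucht and J. Mycielski, *Positional strategies for mean payoff games*, Internat. J. Game Theory, 8 (1979), pp. 109–113.

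[8] E. A. Emerson and C. S. Jutla, *Tree automata, mu-calculus and determinacy*, in Proc. FOCS, 1991, pp. 368–377.

[9] D. Gale and F. M. Stewart, *Infinite games with perfect information*, in Contributions to the Theory of Games II, Princeton University Press, 1953, pp. 245–266.

[10] T. A. Henzinger and N. Piterman, *Solving games without determinization*, in Proc. CSL, 2006, pp. 395–410.

[11] R. Hossley and C. Rackoff, *The emptiness problem for automata on infinite trees*, in Proc. 13th Symposium on Switching and Automata Theory, 1972, pp. 121–124.

[12] E. Kopczyński, *Half-positional determinacy of infinite games*, in Proc. ICALP, 2006, pp. 336–347.

[13] D. A. Martin, *Borel determinacy*, Ann. of Math., 102 (1975), pp. 363–371.

[14] P. Ohlmann, *Monotonic graphs for parity and mean-payoff games*, PhD thesis, Université de Paris, 2021.

[15] P. Ohlmann, *Characterizing positionality in games of infinite duration over infinite graphs*, TheoretiCS, 2 (2023).

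[16] P. Ohlmann and M. Skrzypczak, *Positionality in $\Sigma^0_2$ and a completeness result*, arXiv:2309.17022.

[17] G. Pola and P. Tabuada, *Symbolic models for nonlinear control systems: alternating approximate bisimulations*, SIAM J. Control Optim., 48 (2009), pp. 719–733.

[18] S. G. Simpson, *Nonprovability of certain combinatorial properties of finite trees*, in Harvey Friedman's Research on the Foundations of Mathematics, North-Holland, 1985, pp. 87–117.

[19] J. Zhang, Z. Zhu and J. Yang, *A control strategy algorithm for finite alternating transition systems*, arXiv preprint, December 2012.
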